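# Near-Optimal Broadcast on Cyclic Networks with Polylogarithmically Many In-Order Lanes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how far a network must depart from in-order delivery to broadcast at nearly its capacity. In-order delivery is optimal on directed acyclic graphs, but it can lose a factor linear in the number of nodes $n$ when there are cycles. We let each node split the packet stream, in its own way, into *lanes* that it receives in order. In every wired directed network with integer capacities, $O(\epsilon^{-5}\log^9 n)$ lanes per node achieve a $1-\epsilon$ fraction of the broadcast capacity. Under arbitrary wireless interference, $O(\epsilon^{-3}\log^8 n)$ lanes suffice when order is measured in store-and-forward frames of polynomial length. The policies are constructed offline and use no coding. Conversely, some networks need $\Omega(\sqrt{\log n})$ lanes for any fixed fraction of capacity, whatever the frame length. If all nodes must split the stream in the same way, as in earlier multiclass policies, $\Omega(n)$ parts can be necessary.

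## I. Introduction

In network broadcast, a source streams packets to every other node. A broadcast policy is simplest when each node receives the packets in order, since one counter then describes what the node holds. Sinha, Paschos, Li and Modiano [1] proved that this restriction costs no throughput on a directed acyclic graph (DAG), under any interference model. They also showed that it can cost throughput once the network has a cycle.

This leaves a quantitative question: how much disorder do cycles force on a node? We measure disorder by the number of *lanes*, that is, in-order subsequences into which the node's arrivals can be split. One lane is the constraint of [1]. A node with $L$ fixed lanes needs only $L$ counters, and it restores the stream by merging $L$ first-in first-out queues.

In this paper, we show that the number of lanes needed for a fixed fraction of capacity is polylogarithmic in the worst case. The upper bound comes from a structural result. Every capacitated directed graph can be unfolded into a DAG, with polylogarithmically many copies of each node, that carries a nearly maximum fractional packing of its spanning trees. The main difficulty is that almost no capacity may be wasted, so a packet should rarely enter a bottleneck set twice.

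Our contributions are the following.

- We show that $O(\epsilon^{-5}\log^9 n)$ lanes achieve a $1-\epsilon$ fraction of capacity in every wired network with integer capacities. Under general interference, we obtain $O(\epsilon^{-3}\log^8 n)$ lanes, with order measured in frames.
- We prove the unfolding theorem, with $O(\epsilon^{-3}\log^8 n)$ copies of each node and link loads within a factor $1+\epsilon$ of the capacities.
- We construct wired networks in which every routing policy needs $\Omega(\sqrt{\log n})$ lanes to obtain a fixed fraction of capacity.

Our policies are built offline from the topology, and we make no claim about the running time of the construction.

In the literature, the closest work is on multiclass policies [2], [3]. These assign each packet to a class at the source and deliver each class in order at every node. Linearly many classes suffice for unit-capacity links [3], and Lemma 1 below shows that linearly many can be necessary with general capacities. Tree packing [4] and the policies of [5], [6] reach capacity with no ordering requirement. Grouping packets by their depth in a wired tree packing gives $n-1$ lanes, and we know of no earlier sublinear bound near capacity. Haeupler, Jiang and Saranurak [7] construct DAGs with $n^{o(1)}$ copies of each node that approximate maximum flows within a factor $n^{o(1)}$. Their result covers all pairs of node sets and has a fast algorithm. Ours covers broadcast from one source, with polylogarithmically many copies and factor $1+\epsilon$. Sorting with parallel queues [8] and breaking cycles with buffer classes [9] are classical ideas.

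The proofs borrow several tools. We use laminar dual solutions as in [10], [11], the passage from cost bounds to convex combinations as in [12], and heavy paths [13]. Lemma 4 is a greedy argument for a source location problem of the kind studied in [14]. Lemma 5 is modeled on Pym's linkage theorem [15] and on stable flows [16].

Section II gives the model. Section III defines lanes and states the upper and lower bounds. Section IV presents the construction, and Section V concludes. Proofs are in the Appendix.

## II. The Wireless Network Model

We use the model of [1]. A network $\mathcal G=(V,E,\mathbf c,\mathcal S)$ has $n\ge2$ nodes, $m\le n^2$ directed links, positive integer capacities $c_e$, and a set $\mathcal S\subseteq\{0,1\}^E$ of feasible activation vectors. In each slot the controller chooses a vector in $\mathcal S$, and each active link $e$ carries at most $c_e$ packets. The network is *wired* if all links can be active together. Nodes store and copy packets without coding, and can forward a packet from the slot after they receive it.

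Packets arrive at the source $r$, i.i.d. over slots with mean $\lambda$, and are numbered in order of arrival. A policy *supports* rate $\lambda$ if, with probability one, every node receives distinct packets at long-run rate $\lambda$. The broadcast capacity $\lambda^*$ is the supremum of the supported rates. We assume $\lambda^*>0$.

For a link vector $x$ and a node set $S$, let $x^{\rm in}(S)$ and $x^{\rm out}(S)$ be the sums of $x$ over the links entering and leaving $S$. The cut-set bound [1, Theorem 1] gives $\beta\in\operatorname{conv}(\mathcal S)$ such that $x_e=c_e\beta_e/\lambda^*$ satisfies

$$x^{\rm in}(S)\ge1\qquad\text{for all nonempty }S\subseteq V\setminus\{r\}.\tag{1}$$

In a wired network we may take $\beta=\mathbf 1$, and $\lambda^*$ is the minimum of $\mathbf c^{\rm in}(S)$ over these sets, by Edmonds' theorem [4].

## III. Broadcast Capacity with In-Order Lanes

### A. Lanes

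Group the slots into *frames* of $F$ consecutive slots.

**Constraint 1 ($L$ lanes, frame length $F$).** A packet received in a frame is forwarded only in later frames. For each node $v\ne r$, the packets can be partitioned into $L$ lanes such that, at the end of every frame, $v$ holds an initial segment of each lane.

The partition may depend on $v$. Let $\lambda_{L,F}$ be the supremum of the rates, in packets per slot, supported under Constraint 1. Then $\lambda_{1,1}$ is the in-order capacity of [1]. Frames allow links that interfere with one another to contribute to the same batch of receptions.

### B. Lanes versus classes

A multiclass policy uses the same partition at every node. The following example shows how restrictive this is. It also shows that long frames alone do not remove the cost of in-order delivery.

**Lemma 1.** *Let $k=n-1\ge2$. Consider a wired directed cycle $v_1\to\cdots\to v_k\to v_1$ with capacities $k-1$, together with a unit link from $r$ to each $v_i$. Then $\lambda_{2,1}=\lambda^*=k$. If all nodes use the same $L$ lanes, the rate is at most $L$, for every $F$.*

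*Proof:* See Appendix A.

### C. The number of lanes needed

**Theorem 1.** *Let $0<\epsilon<1$.*

*(a) Every wireless network has $\lambda_{L,F}\ge(1-\epsilon)\lambda^*$ for some $L=O(\epsilon^{-3}\log^8n)$ and $F=O(mn/\epsilon)$.*

*(b) Every wired network has $\lambda_{L,1}\ge(1-\epsilon)\lambda^*$ for some $L=O(\epsilon^{-5}\log^9n)$.*

*The constants are absolute. The lanes are fixed in advance and are periodic in the packet number.*

*Proof:* See Appendix B.

**Theorem 2.** *Let $0<\alpha\le1$, $B=\lceil8/\alpha\rceil+1$, and let $D\ge2$ be an integer. There is a wired network with at most $2B^D$ nodes in which, for every $F$,*

$$\lambda_{L,F}\ge\alpha\lambda^*\quad\Longrightarrow\quad L\ge\frac{\alpha}{9}\sqrt{D-1}.$$

*Proof:* See Appendix C.

Hence, for each fixed $\alpha\in(0,1)$, the worst-case number of lanes needed for rate $\alpha\lambda^*$ on at most $n$ nodes is $(\log n)^{\Theta(1)}$. This holds for wired networks with $F=1$, and for wireless networks when $F$ may be chosen.

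## IV. Constructing the Lanes

### A. Broadcast plans

We first broadcast a single divisible block of data. Identify the block with $[0,1)$ and call its points packets. All packet sets will be finite unions of half-open intervals, and $|P|$ denotes the measure of such a set $P$.

**Definition 1.** A *plan* is a finite sequence of *turns*. In a turn, one node pulls packets that it lacks from in-neighbors that hold them, each packet over one link. Initially only $r$ holds the block, and at the end every node holds it. The *load* $y_e$ is the measure pulled over link $e$. The *width* is the largest number of turns of any node.

Regarding each turn as a copy of its node unfolds the network into a DAG. When successive blocks are pipelined through this DAG, each turn becomes a lane.

**Theorem 3.** *If $x\ge0$ satisfies (1) and $0<\epsilon<1$, there is a plan of width $O(\epsilon^{-3}\log^8n)$ with $y\le(1+\epsilon)x$.*

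*Proof:* See Appendix D.

Linear programming duality reduces Theorem 3 to the next lemma. The lemma allows individual links to be overloaded, but allows no waste on a prescribed family of bottlenecks. A family of sets is *laminar* if any two members are nested or disjoint. Put

$$\Lambda=\lceil\log_2n\rceil,\qquad C=256,\qquad \Gamma=6C\Lambda^3.$$

**Lemma 2.** *Let $x\ge0$ satisfy (1). Let $\mathcal L$ be a laminar family of subsets of $V\setminus\{r\}$, each with $x^{\rm in}(S)=1$. There is a plan of width at most $5\Lambda^3$ such that*

$$y\le(\Lambda+1)\Gamma x,\qquad y^{\rm in}(S)=1\quad\text{for all }S\in\mathcal L.$$

The rest of this section constructs the plan, and Appendix E analyzes it.

### B. Clusters and their centers

Delete the links entering $r$. Add a dummy link from outside $V$ into $r$, with $x$-value one, over which the block is deemed to have arrived. Now $x^{\rm in}(S)\ge1$ for every nonempty $S\subseteq V$, with equality for $V$. Add $V$ and all singletons to $\mathcal L$, and call its members *clusters*. Every non-singleton cluster has $x^{\rm in}(S)=1$.

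Fix a non-singleton cluster $S$. Its *children* are the maximal clusters properly contained in it, and they partition $S$. Choose a largest child $h$ and call it *heavy*. The other children are *light*. Repeatedly passing to the heavy child leads to a node $b(S)$, the *bottom* of $S$. For singletons, put $b(\{v\})=v$.

Let $H_S$ be the multigraph whose vertices are the children of $S$ and whose links are those joining different children. Each link of $E$ lies in exactly one such graph. Write $x_S$ for the restriction of $x$ to $H_S$, and $\mu(w)$ for the $x$-capacity entering child $w$ from outside $S$. Then $\mu$ has total one, and

$$x_S^{\rm in}(X)+\mu(X)\ge1\tag{2}$$

for every nonempty set $X$ of children.

We use standard facts about flows. Let $\sigma,\sigma'$ be nonnegative vertex vectors with equal totals. A flow from $\sigma$ to $\sigma'$ exists within given capacities exactly when each set $X$ has incoming capacity at least $\sigma'(X)-\sigma(X)$. Cancelling cycles makes the flow acyclic. It then decomposes into weighted, possibly trivial, paths whose starts and ends are distributed as $\sigma$ and $\sigma'$.

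The next lemma finds a child that can both collect what enters $S$ and redistribute it.

**Lemma 3.** *There are a child $a$, called the center, and an acyclic unit flow $g\le x_S$ from $\mu$ to $a$ with the following property. Let $\tilde x=x_S-g$ on links entering $h$, and $\tilde x=x_S$ on the other links of $H_S$. Then $\tilde x^{\rm in}(X)\ge1/4$ for every nonempty set $X$ of children with $a\notin X$.*

*Proof:* See Appendix F.

In particular, any demand of total size $t$ can be served from $a$ by an acyclic flow bounded by $4t\tilde x$. Large demands will be served in rounds.

**Lemma 4.** *There are sets of children $A_0,\dots,A_J$, with $J\le\Lambda$, such that $A_0=\emptyset$ and $A_J$ consists of all children except $a$. For each $j\ge1$, an acyclic flow $f_j\le C\tilde x$ with sources in $A_{j-1}\cup\{a\}$ delivers one unit to every member of $A_j$.*

*Proof:* See Appendix F.

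Say that a child $w$ is *on $g$* if $\mu(w)+g^{\rm in}(w)>0$. For a link $e$ leaving $w$, put $\gamma_e=g_e/g^{\rm out}(w)$, with $\gamma_e=0$ when $g_e=0$. These shares sum to one at every child on $g$ except $a$, where they vanish.

Collecting packets at $a$ and then redistributing them may visit a child twice. Repeated at each level of nesting, this would make the width grow exponentially with the depth. The next lemma merges the two visits.

**Lemma 5.** *Let $s$ and $\nu$ be nonnegative vectors on the children with the same total, at most one, and let $s$ be supported on children on $g$. There are link vectors $g',q'\ge0$ such that:*

1. *$g'+q'$ is an acyclic flow from $s$ to $\nu$;*
2. *$q'\le4\tilde x$;*
3. *$g'_e=\gamma_e\,(g')^{\rm out}(w)$ for each link $e$ leaving a child $w$;*
4. *no child has both inflow in $q'$ and outflow in $g'$.*

*Proof:* See Appendix G.

### C. Bookings and markers

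Transfers are first *booked* and later executed. Whenever a node gets a turn, it pulls all packets booked for it that it lacks. A packet is *present* in a cluster if it is held by, or booked for, a node of that cluster.

Let $e=(i,j)$ be a link of $H_S$ whose head $j$ lies in child $w$. We may *send* a packet over $e$ only if $i$ holds it. If the packet is not yet present in $w$, it is booked for $j$ over $e$. Otherwise nothing is booked. In both cases it is present in $w$ afterwards.

When a packet first becomes present in a non-singleton cluster $S$, we place its *$S$-marker* on the child that it entered. Markers move only by *gather steps*. Such a step takes a set $P$ of packets whose $S$-markers are on a child $w\ne a$. For each link $e$ of $H_S$ leaving $w$, it sends a separate part of $P$, of measure $\gamma_e|P|$, over $e$, and moves the markers of that part across $e$.

Only links with $x_e>0$ will be used. Hence a marker always lies on a child on $g$, and its packet is present in that child.

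### D. The recursive procedures

We define three procedures with the following requirements and guarantees.

- $\mathrm{Pass}(S,P,\nu)$ requires that $P$ is present in $S$ and that $\nu$ is a nonnegative vector on the nodes of $S$ with total $|P|$. It produces a partition $(P_v)_{v\in S}$ of $P$ such that $|P_v|=\nu(v)$ and $v$ holds $P_v$. The caller does not choose the partition.
- $\mathrm{Fetch}(S,\mathcal D)$ takes a finite list $\mathcal D$ of requests $(P_i,v_i)$ with $v_i\in S$. It requires that $b(S)$ holds every $P_i$ and, unless $S$ is a singleton, that the size $\sum_i|P_i|$ is at most $C$. It makes $v_i$ hold $P_i$.
- $\mathrm{Fill}(S)$ requires that $b(S)$ holds the block. It makes every node of $S$ hold the block, and $S$ is then *filled*.

To *settle* $P$ in a cluster means to call Pass with all of $\nu$ on its bottom. On a singleton, Pass gives the node a turn, while Fetch and Fill do nothing. On other clusters the procedures are as follows.

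---

**Pass$(S,P,\nu)$**

**Step 1:** Start each packet of $P$ at the child carrying its $S$-marker, and let $s(w)$ be the measure starting at $w$. Apply Lemma 5 to $s$ and $\nu(w)=\sum_{v\in w}\nu(v)$.

**Step 2:** Visit the children in a topological order of $g'+q'$. At $w$, take the packets that started there or were sent there in this call. Call Pass on $w$ with these packets, asking at each node $v$ for $\nu(v)$ plus the total of $g'+q'$ on links with tail $v$.

**Step 3:** Before leaving $w$, keep measure $\nu(v)$ at each of its nodes $v$ and send the rest according to $g'$ and $q'$. The sends according to $g'$ form a gather step.

---

The other two procedures use a *gather sweep* of a set $P$ present in $S$. The sweep visits the children other than $a$ in a topological order of $g$. At $w$, let $P_w$ be the packets of $P$ whose markers are now on $w$. A call to Pass on $w$ brings a part of measure $\gamma_e|P_w|$ to the tail of each outgoing link $e$, and a gather step follows. At the end, all markers of $P$ are on $a$.

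---

**Fetch$(S,\mathcal D)$**

**Step 1:** Take an acyclic flow bounded by $4C\tilde x$ from $a$ that delivers to each child the total size of its requests. Decompose it into paths and, subdividing requests as needed, assign each request a path. If a path visits $h$, delete its part before $h$. Let $P$ be the union of the requested sets whose paths avoid $h$.

**Step 2:** Run a gather sweep of $P$, replacing its call on $h$ by one call to Fetch on $h$. This call has two kinds of requests. First, split $P_h$ in the proportions $\gamma_e$ and request each part at the tail of its link. Second, for each request whose path now starts at $h$, request its set at the tail of the path's first link, or at its destination if the path is trivial. If $a=h$, then $P$ is empty, and this step is just the call with requests of the second kind.

**Step 3:** Visit the children in a topological order of the flow. At a light child $w$, consider the requests whose paths visit $w$. Settle the union of their sets in $w$. Then call Fetch on $w$ to bring each set to the tail of its next link, or to its destination if its path ends there. At every child, including $h$, send the sets over their next links.

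---

**Fill$(S)$**

**Step 1:** Call Fill on $h$.

**Step 2:** If $a\ne h$, run a gather sweep of the whole block, with no call on the already filled child $h$. Then settle the block in $a$ and call Fill on $a$.

**Step 3:** For $j=1,\dots,J$, decompose $f_j$ into paths. For each $w\in A_j$, partition the block among the paths ending at $w$ according to their weights. Visit the children in a topological order of $f_j$ and act as follows.

- At a filled child, make no call.
- At an unfilled child in $A_j$, settle the block and call Fill.
- At any other child, settle and fetch the sets whose paths visit it, as in Step 3 of Fetch.

In each case, then send the sets over their next links.

---

The plan is obtained by settling the block in $V$ and calling Fill on $V$. Two features keep it economical. A call to Pass or Fetch makes at most one call of the same kind on each child. Also, neither the number of calls nor the congestion bound grows from a cluster to its heavy child.

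## V. Conclusion

Cycles force only a polylogarithmic amount of disorder on broadcast at a fixed fraction of capacity, provided that each node has its own lanes. This holds slot by slot in wired networks and frame by frame under interference. We have not determined the exponent of $\log n$. It also remains open whether polylogarithmically many lanes attain capacity exactly, and whether frames can be avoided under general interference.

## Appendix

We use the following Chernoff bound. A sum of independent $[0,1]$-valued variables whose expectation is at most $M$ exceeds $(1+\eta)M$ with probability at most $e^{-\eta^2M/3}$, for $0<\eta\le1$.

### A. Proof of Lemma 1

The links leaving $r$ give $\lambda^*\le k$. Cut the stream into blocks of $k$ packets, and launch the oldest waiting complete block in each slot. Put $v_0=v_k$. For a block launched in slot $t$, node $v_i$ receives:

- in slot $t+i$, packets $1,\dots,i-1$ from $v_{i-1}$ and packet $i$ from $r$;
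- in slot $t+k+i$, packets $i+1,\dots,k$ from $v_{i-1}$.

Each sender already holds these packets, and each cycle link carries at most $k-1$ packets per slot. The two kinds of reception form two lanes, and every rate below $k$ is supported.

Now suppose that the lanes are common to all nodes. For one lane, consider the longest initial segment held by any $v_i$ at the start of a frame. Later packets of the lane are available only from $r$, which gives each node at most $F$ packets in the frame. The longest segment therefore grows by at most $F$. Summing over the lanes bounds the rate by $L$. ∎

### B. Proof of Theorem 1

Put $\eta=\epsilon/3$. Apply Theorem 3, with accuracy $\eta$, to $x_e=c_e\beta_e/\lambda^*$, and let $L_0$ be the width of the resulting plan. Two packets have the same *type* if every node pulls them over the same link in the same turn. There are finitely many types, and each uses a spanning tree. The load $y$ is a convex combination of the incidence vectors of these trees.

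*Pipelining.* Suppose that a fixed activation pattern gives link $e$ capacity $k_e$ in each frame of $F$ slots. Suppose also that we have a list of $W$ types, with repetitions, of which at most $k_e$ use $e$. Cut the stream into blocks of $W$ packets and give the $j$th packet of each block the $j$th type. In each frame, launch the oldest waiting complete block, if there is one. A block launched in frame $t$ executes the $i$th turn of the plan in frame $t+i$.

In any frame, each turn is executed by at most one block, so the capacities suffice. The packets that a node pulls in a given turn arrive block by block and form a lane. If $\lambda<W/F$, the strong law of large numbers shows that blocks are launched at their arrival rate, and each finishes a bounded time later. Thus $\lambda_{L_0,F}\ge W/F$.

*Part (a).* Serving the links of one usable spanning tree in rotation shows that $\lambda^*\ge1/n$. Let $F_0=\lceil(m+1)n/\eta\rceil$. By Carathéodory's theorem, $\beta$ is a convex combination of at most $m+1$ activation vectors. Give a vector of weight $\theta$ exactly $\lceil\theta F_0\rceil$ slots. Then $F\le(1+\eta)F_0$ and $k_e\ge c_e\beta_eF_0$.

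Likewise, write $y$ as a convex combination of at most $m+1$ types. Take $\lfloor\theta\lambda^*F_0/(1+\eta)\rfloor$ copies of a type of weight $\theta$. Since $y\le(1+\eta)x$, link $e$ is used at most $c_e\beta_eF_0$ times. Moreover,

$$W\ge\frac{\lambda^*F_0}{1+\eta}-(m+1)\ge(1-2\eta)\lambda^*F_0.$$

Hence $W/F\ge(1-3\eta)\lambda^*$.

*Part (b).* Here $\beta=\mathbf 1$ and $\lambda^*\ge1$. Let

$$F=\lceil6\eta^{-2}\ln(2m)\rceil,\qquad W=\lfloor\lambda^*F/(1+\eta)^2\rfloor.$$

Draw $W$ types independently according to their measures. The expected number using $e$ is at most $c_eF/(1+\eta)$, and this bound is at least $F/2$. So the number exceeds $c_eF$ with probability at most $1/(2m)$. Some list therefore fits all links, and $W/F\ge(1-3\eta)\lambda^*$.

For each link $e$, assign the list positions that use it to fixed slots of the frame, at most $c_e$ to a slot. Split each lane according to the slot of the frame in which its packets arrive. In a new lane, the packets of one block arrive in a single slot, and the blocks arrive in order. Constraint 1 thus holds with frame length one and $L_0F=O(\epsilon^{-5}\log^9n)$ lanes. ∎

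### C. Proof of Theorem 2

*The network.* The nodes are those of a complete $B$-ary tree with root $r$ and levels $0,\dots,D$. For each leaf $v$ and each ancestor $I$ of $v$ at level $j<D$, create a link $(I,v)$ of capacity $B^j$. If $j\ge1$, also create a link $(v,I)$ of capacity $B^{j-1}$. There are no other links.

Write $I^-$ for the parent of $I$, $N_I$ for the number of leaves in its subtree, and $N=B^D$. For every $I\ne r$, a flow of value $B^{D-1}$ runs from $I^-$ to $I$ through these leaves. So every cut has capacity at least $B^{D-1}$. The subtree of a level-one node attains this value, and hence $\lambda^*=B^{D-1}$.

Measure time in frames and put $M=F\lambda^*$. A link from $I^-$ to a leaf in the subtree of $I$ carries at most $M/N_I$ packets per frame. All other links entering that subtree come from higher ancestors. Together they carry at most $M/(B-1)\le\alpha M/8$ packets per frame.

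*Windows.* If $\lambda_{L,F}\ge\alpha\lambda^*$, some policy obeying Constraint 1 supports a rate above $\alpha\lambda^*/2$. Fix a sample path on which arrivals and receptions have this rate. At time $T$, each node lacks only $o(T)$ of the packets that have arrived. For large $T$, we can therefore list the packets held by all nodes in increasing order and cut the list into $K\ge\alpha T/2$ *windows* of $M$ packets, discarding a remainder.

Let $t_v(p)$ be the frame in which node $v\ne r$ first receives $p$. Let $L_{v,k}$ be the number of values that $t_v$ takes on window $k$. On each lane, $t_v$ is nondecreasing and at most $T$. Hence

$$\sum_kL_{v,k}\le L(T+K)\le\bar LK,\qquad\text{where }\bar L=3L/\alpha.\tag{3}$$

*Good entries.* Let $\tau_I(p)$ be the first frame in which $p$ is received in the subtree of $I$. Fix $I$ at one of the levels $2,\dots,D$. Call $p$ *direct* for $I$ if $I^-$ transmits it into this subtree in frame $\tau_I(p)$. At most $\alpha MT/8\le KM/4$ packets of the windows are not direct. A direct packet satisfies

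$$\tau_{I^-}(p)\le t_{I^-}(p)<\tau_I(p).\tag{4}$$

Call frame $t$ *busy* for $(I,k)$ if more than $M/(4\bar L)$ packets $p$ of window $k$ satisfy $\tau_{I^-}(p)<t\le\tau_I(p)$. Along a root-to-leaf path of the tree, the intervals $(\tau_{I^-}(p),\tau_I(p)]$ of a packet are disjoint. So, for fixed $t$ and $k$, the frame is busy for at most $4\bar L$ nodes of the path.

A packet $p$ of window $k$ is *good* for $I$ if it is direct and $\tau_I(p)$ is busy for $(I,k)$. Group the direct packets of the window that are not good by their value of $t_{I^-}$. In one group, let $t$ be the smallest value of $\tau_I$. This frame is not busy, and by (4) every member of the group satisfies $\tau_{I^-}(p)<t\le\tau_I(p)$. The group therefore has at most $M/(4\bar L)$ members. By (3), there are at most $\bar LK$ groups over all windows. It follows that at least $KM/2$ packets are good for $I$.

*Counting.* Give each good pair $(p,I)$ weight $N_I$. The total weight is at least $(D-1)NKM/2$. Charge the pair to a leaf $v$ that receives $p$ from $I^-$ in frame $\tau_I(p)$. This frame equals $t_v(p)$.

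By (3), a leaf is charged in at most $\bar LK$ combinations of a window and a frame. Each combination involves at most $4\bar L$ nodes $I$. Each of these contributes weight at most $N_I\cdot M/N_I=M$. Thus

$$(D-1)NKM/2\le4\bar L^2NKM.$$

This gives $D-1\le72L^2/\alpha^2$, which implies the theorem. ∎

### D. Proof of Theorem 3

Put $\delta=\epsilon/4$ and $R=(\Lambda+1)\Gamma/\delta$. Call a plan *admissible* if its width is at most $5\Lambda^3$ and $y\le Rx$. We claim that for every cost vector $\ell\ge0$, some admissible plan has

$$\ell\cdot y\le\frac{\ell\cdot x}{1-\delta}.\tag{5}$$

Minimize $\ell\cdot x'$ over vectors $x'$ that satisfy (1) and $0\le x'\le x/\delta$. The dual has variables $\xi_S,\omega_e\ge0$. It maximizes $Z-\omega\cdot x/\delta$, where $Z=\sum_S\xi_S$, subject to

$$\xi(e):=\sum_{S:\ e\text{ enters }S}\xi_S\le\ell_e+\omega_e.$$

Fix an optimal $\omega$, and among the corresponding optimal $\xi$ maximize $\sum_S\xi_S|S|^2$. The support $\mathcal L$ of $\xi$ is then laminar. Otherwise we could shift equal weight from two intersecting, non-nested sets to their union and intersection. This preserves $Z$, increases no $\xi(e)$, and strictly increases the sum.

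Let $x'$ be primal optimal. By complementary slackness, $(x')^{\rm in}(S)=1$ for $S\in\mathcal L$, and $\ell_e\le\xi(e)$ whenever $x'_e>0$. Lemma 2, applied to $x'$ and $\mathcal L$, gives an admissible plan that uses only such links. Therefore

$$\ell\cdot y\le\sum_S\xi_S\,y^{\rm in}(S)=Z.$$

The optimal value is nonnegative, so $\omega\cdot x\le\delta Z$. By (1),

$$Z\le\sum_e\xi(e)x_e\le\ell\cdot x+\delta Z.$$

This proves (5).

The closed convex hull of the admissible loads is compact. By (5) and the separating hyperplane theorem, it contains a vector bounded by $x/(1-\delta)$. Admissible loads vanish wherever $x$ does, and $1/(1-\delta)<1+2\delta$. Hence some finite distribution on admissible plans has expected load at most $(1+2\delta)x$.

Draw $K=\lceil3R\delta^{-2}\ln(2m)\rceil$ plans independently from this distribution. Apply the Chernoff bound to the variables $y_e/(Rx_e)$ for each link with $x_e>0$. With probability at least $1/2$, the average load is at most $(1+\delta)(1+2\delta)x\le(1+\epsilon)x$. Run these plans one after another on $K$ equal parts of the block. The width is at most $5\Lambda^3K=O(\epsilon^{-3}\log^8n)$. ∎

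### E. Proof of Lemma 2

*The procedures are valid.* We use induction on the size of the cluster. The singleton case is immediate.

In Pass, flow conservation shows that the measure requested from each child equals the measure of the packets taken there. These packets are present in the child, because their markers are on it or they were sent to it. A child with outflow in $g'$ has no inflow in $q'$, so all packets taken there have their markers there. By property 3 of Lemma 5, its sends according to $g'$ form a legitimate gather step. Each packet of $P$ is finally kept at exactly one node.

In Fetch, the node $b(h)=b(S)$ holds everything requested from $h$. The requests of the first kind have size $|P_h|\le|P|$, which is at most the size of the original requests whose paths avoid $h$. Those of the second kind come from the remaining requests. So the call on $h$ has size at most $C$. After Step 2, each set whose path avoids $h$ is present in $a$, and each other set is held at the required node of $h$. In Step 3, the topological order ensures that each set is present in a child before it is settled there. A path visits a child at most once, so these calls also have size at most $C$.

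In Fill, Step 1 is valid because $b(h)=b(S)$. Round $j$ of Step 3 starts with all of $A_{j-1}\cup\{a\}$ filled. When an unfilled member of $A_j$ is visited, the whole block has been sent to it, so it can be settled and filled. At any other unfilled child $w$, no path starts or ends. If $w$ is not a singleton, its requests have size

$$f_j^{\rm in}(w)\le Cx^{\rm in}(w)=C.$$

After round $J$ every child is filled. We therefore obtain a plan.

*Each packet enters each cluster once.* Suppose that a packet is booked over a link of $H_S$ into child $w$. Every cluster that this link enters is contained in $w$, and the packet was present in none of them. So no packet enters a cluster twice. Since every node eventually holds the block, $y^{\rm in}(S)=1$ for every cluster $S$.

*Width.* Let $N_P(S)$ and $N_F(S)$ be the total numbers of calls to Pass and Fetch on $S$. Each cluster is filled once, and $N_P(V)=1$, $N_F(V)=0$. From the procedures, the heavy child $h$ and each light child $w$ satisfy

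$$N_F(h)\le N_F(S),\qquad N_P(h)\le N_P(S),$$

$$N_F(w)\le N_F(S)+\Lambda,\qquad N_P(w)\le N_P(S)+2N_F(S)+\Lambda+1.$$

Let $d(S)$ be the number of light clusters among $S$ and its ancestors. A light child has at most half the nodes of its parent, so $d(S)\le\Lambda$. Consequently,

$$N_F(S)\le\Lambda^2,\qquad N_P(S)\le1+\Lambda(2\Lambda^2+\Lambda+1)\le5\Lambda^3.$$

Turns arise only from calls to Pass on singletons, which proves the width bound.

*Loads.* In $H_S$, the measure sent outside gather steps, counted with multiplicity, is at most

$$\bigl(4N_P(S)+4CN_F(S)+C\Lambda\bigr)\tilde x\le\Gamma\tilde x.$$

Put $\rho(S)=(d(S)+1)\Gamma$. We show, from $V$ downwards, that $y_e\le\rho(S)x_e$ on all links entering $S$. This holds for $V$, since the dummy link has load one.

Assume it for a non-singleton cluster $S$. The $S$-markers created on child $w$ then have measure at most $\rho(S)\mu(w)$. Markers always leave a child in the proportions $\gamma_e$, and they never return because $g$ is acyclic. Induction along a topological order of $g$ shows that the markers ever on $w$ have measure at most $\rho(S)(\mu(w)+g^{\rm in}(w))$, and that all gather steps together send at most $\rho(S)g_e$ over a link $e$. Thus, on $H_S$,

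$$y_e\le\rho(S)g_e+\Gamma\tilde x_e.$$

If $e$ enters $h$, then $\tilde x_e=x_e-g_e$. Since $\Gamma\le\rho(S)$, we get $y_e\le\rho(S)x_e=\rho(h)x_e$. If $e$ enters a light child $w$, we get $y_e\le(\rho(S)+\Gamma)x_e=\rho(w)x_e$. Every other link entering a child also enters $S$, so the induction is complete. Applying the bound to singletons gives $y\le(\Lambda+1)\Gamma x$. ∎

### F. Proofs of Lemmas 3 and 4

Both proofs use one observation. Let $X_1,\dots,X_k$ be an inclusion-minimal cover of the vertices of a digraph with capacities $u$. Let $Y_i$ consist of the vertices that lie only in $X_i$. The sets $Y_i$ are nonempty and disjoint. A link entering $Y_i$ has its tail in some $X_j$ with $j\ne i$, and so it leaves $X_j$. Hence

$$\sum_iu^{\rm out}(X_i)\ge\sum_iu^{\rm in}(Y_i).\tag{6}$$

*Proof of Lemma 3.* Suppose that every child lies in a proper subset $X$ of the children with $x_S^{\rm out}(X)<1/2$. A minimal cover by such sets has $k\ge2$ members. But (6) and (2) give $k/2>k-1$, a contradiction. So there is a child $a_0$ such that every nonempty set avoiding $a_0$ has incoming capacity at least $1/2$.

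By (2), an acyclic unit flow from $\mu$ to any chosen child exists within $x_S$. We choose the center in two cases.

Suppose that $h=a_0$, or that the maximum flow from $h$ to $a_0$ in $H_S$ is at least $1/4$. Take $a=h$. A nonempty set avoiding $h$ has incoming capacity at least $1/4$ if it contains $a_0$, and at least $1/2$ otherwise. On the links entering such a set, $\tilde x=x_S$.

Otherwise take $a=a_0$. The paths of $g$ that visit $h$ continue to $a_0$, so $g^{\rm in}(h)<1/4$. Replacing $x_S$ by $\tilde x$ therefore lowers each cut by less than $1/4$. ∎

*Proof of Lemma 4.* Let $T$ be a set of $t\ge1$ children other than $a$. It suffices to find a set $A\not\ni a$ with $|A|\le t/2$ such that a flow bounded by $C\tilde x$ from $A\cup\{a\}$ delivers one unit to each member of $T$. Starting from all children except $a$, this step reaches the empty set within $\Lambda$ repetitions.

Use the capacities $128\tilde x$, under which every nonempty set avoiding $a$ has incoming capacity at least $32$. Start with $A=\emptyset$. Take a maximum flow from $A\cup\{a\}$ in which each member of $T$ absorbs at most one unit. Let $\sigma(w)$ be the amount absorbed at $w$, and let $\Delta=t-\sigma(T)$ be the unmet demand. We claim that if $\Delta>0$, adding one child to $A$ increases the flow by at least $32\Delta/t$.

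Let $U$ be the set of children that cannot be reached from the sources in the residual network. It contains all the unmet demand, and no residual capacity enters it. Let $u$ denote the residual capacities within $U$. Flow conservation gives

$$u^{\rm in}(Y)=128\tilde x^{\rm in}(Y)-\sigma(Y)\ge32-\sigma(Y)$$

for every nonempty $Y\subseteq U$.

Let $G$ be the largest gain obtainable by adding one member of $U$ to $A$. By the max-flow min-cut theorem, each member of $U$ lies in a set $X\subseteq U$ for which $u^{\rm out}(X)$ plus the unmet demand in $X$ is at most $G$. Take a minimal cover of $U$ by $k$ such sets. By (6),

$$kG\ge\Delta+\max\{0,\ 32k-(t-\Delta)\}.$$

If $k\le t/32$, then $G\ge\Delta/k\ge32\Delta/t$. Otherwise $G\ge32-(t-\Delta)/k\ge32\Delta/t$. This proves the claim.

While $\Delta>t/8$, we can thus gain more than four units by adding one child. After at most $t/4$ additions, $\Delta\le t/8$. At most $t/4$ members of $T$ then absorb less than $1/2$. Add them to $A$ and let them serve themselves. Scale the paths to each remaining member by a factor of at most two, so that it receives one unit, and cancel cycles. The resulting flow is bounded by $256\tilde x$, and $|A|\le t/2$. ∎

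### G. Proof of Lemma 5

Take an acyclic flow $q\le4\tilde x$ from $a$ to $\nu$. It has no inflow at $a$. For a link $e$ entering child $w$, put $\kappa_e=q_e/q^{\rm in}(w)$, with $\kappa_e=0$ when $q_e=0$. Write $z^\pm=\max\{\pm z,0\}$. For a real vector $z$ on the children, define

$$\Phi(z)(w)=s(w)-\nu(w)+\sum_{e:\,w'\to w}\gamma_e\,z(w')^+-\sum_{e:\,w\to w'}\kappa_e\,z(w')^-.$$

Define also

$$\bar z(w)=s(w)+\sum_{e:\,w'\to w}\gamma_e\,\bar z(w'),\qquad \underline z(w)=\nu(w)+q^{\rm out}(w).$$

The first recursion is well defined because $g$ is acyclic, and $\bar z$ vanishes at children not on $g$. For $w\ne a$ we have $\underline z(w)=q^{\rm in}(w)$. It follows that the continuous map $\Phi$ sends the box $-\underline z\le z\le\bar z$ into itself. By Brouwer's theorem it has a fixed point $z$ there.

Let $w\ne a$. If $z(w)>0$, the shares $\gamma_e$ leaving $w$ sum to one. If $z(w)<0$, the shares $\kappa_e$ entering $w$ sum to one. Both kinds of share vanish at $a$. Summing $z=\Phi(z)$ over all children therefore gives $\sum_wz(w)=\sum_{w\ne a}z(w)$, so $z(a)=0$.

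For a link $e:w\to w'$, set

$$g'_e=\gamma_e\,z(w)^+,\qquad q'_e=\kappa_e\,z(w')^-.$$

Then $(g')^{\rm out}(w)=z(w)^+$, $(q')^{\rm in}(w)=z(w)^-$ and $q'\le q$. This gives properties 2–4. The equation $z=\Phi(z)$ says exactly that $g'+q'$ is a flow from $s$ to $\nu$.

Finally, list the children with $z>0$ in a topological order of $g$, then those with $z=0$, and then those with $z<0$ in a topological order of $q$. Every link used by $g'$ or $q'$ points forward in this list, so $g'+q'$ is acyclic. ∎
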